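\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\rk}{{\rm rk}}
\newcommand{\brk}{\underline{\rm rk}}
\newcommand{\ark}{\widetilde{\rm rk}}
\newcommand{\id}{{\rm id}}
\newcommand{\Sym}{{\rm Sym}}
\newcommand{\Alt}{{\rm Alt}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fe}{\varphi}
\newcommand{\cA}{{\cal A}}
\newcommand{\cD}{{\cal D}}
\newcommand{\cO}{{\cal O}}
\newcommand{\bbC}{{\mathbb C}}
\newcommand{\ov}{\overline}
\newcommand{\ot}{\otimes}
\newcommand{\bt}{\boxtimes}
\newcommand{\lu}{\langle}
\newcommand{\pu}{\rangle}
\newcommand{\eoproof}{\hfill $\square$ \vspace{1.5ex}}

\begin{document}

\title{Algorithms with the symmetry of a fixed recursion
do not attain the exponent of matrix multiplication}
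\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If an algorithm for $b\times b$ matrices is applied recursively
$k$ times, the result is invariant under the $k!$ permutations of
the levels of recursion. We prove that, over the complex numbers,
this symmetry alone prevents an algorithm from being optimal. For
fixed $b\geq2$ and $c>0$ and large $N=b^k$, any algorithm for
$N\times N$ matrices, recursive or not, that is invariant under at
least $(k!)^c$ of these permutations has length at least
$N^{\omega+\delta}$, where $\delta=\delta(b,c)>0$. The constant $c$
cannot be replaced by any sequence tending to zero. For an
arbitrary concise complex tensor we show that the permutation
invariant algorithms for its Kronecker powers attain the asymptotic
rank if and only if the tensor has minimal border rank.
\end{abstract}

\section{Introduction}

This work is concerned with the symmetries of fast algorithms of
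matrix multiplication. It takes up a question raised by
Burichenko~\cite{Bur}, but does not require knowledge of that
article. The ground field is always~$\bbC$.

Strassen \cite{Str69} multiplied matrices of size $N=2^k$ with
$7^k$ multiplications, by substituting one algorithm for
$2\times2$ matrices into itself $k$ times. The $k$ levels of this
recursion play the same role, and any permutation of them is an
automorphism of the resulting algorithm. This gives $k!$
automorphisms, which for large $k$ is more than any fixed power
of~$N$. We shall see that a shortest algorithm can keep only
$(k!)^{o(1)}$ of them.

\subsection{Algorithms and their symmetries}

Let $t\in L=L_1\ot L_2\ot L_3$ be a nonzero tensor. An
{\em algorithm} computing $t$ is a finite multiset of nonzero
decomposable tensors $v_1\ot v_2\ot v_3$ with sum~$t$. The number
of its members is its {\em length}, and the least possible length
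is the {\em rank} $\rk(t)$. The {\em border rank} $\brk(t)$ is the
least $r$ such that $t$ is a limit of tensors of rank $\leq r$.
Bilinear algorithms for $N\times N$ matrices are the algorithms
computing
$$ \lu N,N,N\pu=\sum_{i,j,l=1}^N e_{ij}\ot e_{jl}\ot e_{li}\,. $$

As in \cite{Bur}, $\Gamma^0(t)\leq GL(L)$ denotes the group of all
invertible maps $g_1\ot g_2\ot g_3$ that fix~$t$. If a finite group
$G$ acts by such maps, then $\rk_G(t)$ denotes the least length of
a $G$-invariant algorithm computing~$t$.

For $t'\in L'=L'_1\ot L'_2\ot L'_3$ the {\em Kronecker product}
$t\bt t'$ is $t\ot t'$, regarded as a tensor with the three factors
$L_i\ot L'_i$. For example,
$\lu b,b,b\pu\bt\lu q,q,q\pu=\lu bq,bq,bq\pu$. The
{\em asymptotic rank} is
$$ \ark(t)=\lim_{k\to\infty}\rk(t^{\bt k})^{1/k}\leq\rk(t), $$
and the {\em exponent of matrix multiplication} $\omega$ is defined
by $\ark\lu b,b,b\pu=b^\omega$.

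The group $S_k$ permutes the $k$ copies of $t$ in $t^{\bt k}$,
which we call the {\em levels}. Moreover, $\Gamma^0(t)$ acts on
each level. So the wreath product
$$ \Gamma_k(t)=\Gamma^0(t)\wr S_k $$
acts on the set of algorithms computing $t^{\bt k}$. It also acts
on the algorithms computing $t^{\bt k}\bt t'$, the action on the
spaces $L'_i$ being trivial. For a subgroup $G\leq\Gamma_k(t)$ we
denote by $\ov G$ its image in~$S_k$.

\subsection{Motivation and the results}

Burichenko \cite{Bur14,Bur} found the automorphism groups of the
algorithms of Strassen, Hopcroft, and Laderman. Guided by the
example of good codes and lattices, he suggested that short
algorithms should be sought among those with large groups.
Invariant algorithms were further studied in \cite{GM,BILR,MP}.
For a group of bounded order invariance costs at most a constant
factor, because any algorithm can be averaged over the group. For
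large groups this argument gives nothing.

Our aim is to decide the question for the large groups that come
from recursion. The difficulty is that invariant algorithms have to
be compared with optimal ones, whose length is not known. The main
result is the following.

\begin{theorem}\label{th:main}
Let $b\geq2$ and $t=\lu b,b,b\pu$.

1) For every $c>0$ there exist $\delta>0$ and $k_0$ with the
following property. If $k\geq k_0$, $N=b^kq$ with any $q\geq1$, and
$G\leq\Gamma_k(t)$ is a finite group with $|\ov G|\geq(k!)^c$, then
$$ \rk_G\lu N,N,N\pu\geq 2^{\delta k}\,\rk\lu N,N,N\pu. $$
In particular, for $N=b^k$ every $G$-invariant algorithm has length
at least $N^{\omega+\delta'}$, where $\delta'=\delta/\log_2b$.

2) For every sequence of positive numbers $c_k\to0$ there exist,
for all large $k$, groups $G_k\leq S_k$ of order at least
$(k!)^{c_k}$ such that $\rk_{G_k}\lu N,N,N\pu=N^{\omega+o(1)}$,
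where $N=b^k$.
\end{theorem}

Note that $k_0$ does not depend on~$q$. So there is a single number
$m$ such that, for all $N$ divisible by $2^m$, no optimal algorithm
for $N\times N$ matrices is invariant under the group $A_m$
permuting $m$ binary digits of the matrix indices.

The reason lies in a fact about all tensors. A tensor is
{\em concise} if none of the spaces $L_i$ can be replaced by a
proper subspace. For a concise $t$ put $n=\max_i\dim L_i$. Then
$\brk(t)\geq n$, and in the case of equality $t$ is said to have
{\em minimal border rank}. Define the invariant analogue of the
asymptotic rank by
$$ \sigma(t)=\liminf_{k\to\infty}\rk_{S_k}(t^{\bt k})^{1/k}. $$

\begin{theorem}\label{th:general}
For every concise tensor $t$ we have
$n\leq\ark(t)\leq\sigma(t)\leq\brk(t)$. The equality
$\ark(t)=\sigma(t)$ holds if and only if $t$ has minimal border
rank.
\end{theorem}

The gap between $\ark(t)$ and $\sigma(t)$ can be large.

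\begin{theorem}\label{th:explicit}
1) $\sigma\lu b,b,b\pu>2b^2-b$ for all $b\geq2$.

2) $\sigma(t)\geq n^2/17$ for all $t$ in a nonempty Zariski open
subset of $\bbC^n\ot\bbC^n\ot\bbC^n$.
\end{theorem}

Thus for large $N=2^k$ an $S_k$-invariant algorithm needs more than
$6^k=N^{2.584\ldots}$ multiplications, whereas $\omega\leq9/4$
\cite{OAI,DLSW}. Statement 2) should be compared with Strassen's
estimate $\ark(t)\leq n^{2\omega/3}$ (see~\cite{KM}). These upper
bounds are not used in our proofs.

\subsection{Some further remarks}

{\bf Remark 1.} The closest earlier result is the theorem of
Coppersmith and Winograd \cite{CW} that recursion from a single
algorithm, exact or approximate, never gives the exponent:
$\brk\lu b,b,b\pu>b^\omega$. Their method was developed by Strassen
\cite{Str88}, and recently by Alman and Li \cite{AL} for general
tensors. These results start from one fixed algorithm. In
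Theorems \ref{th:main} and~\ref{th:general} the algorithms for
different $k$ need not be related in any way, and only their
symmetry is prescribed.

{\bf Remark 2.} Several ideas are borrowed. Lemma~\ref{l:cw} is the
construction of \cite{CW,Str88,AL}, in the form that we need. The
small dimension of the space of $S_k$-invariant tensors, and its
duality with polynomials, were used by Kaski and Micha{\l}ek
\cite{KM} to obtain upper bounds. The first statement of
Corollary~\ref{cor:matrix} is an analogue of the multiplicativity
of flattening bounds under the ordinary tensor product~\cite{CJZ}.
Studying an invariant computation through the stabilizers of its
members is usual in the theory of symmetric circuits~\cite{DW}.
The proof of Lemma~\ref{l:index} adapts an argument of Bochert
(see \cite{DM}, \S3.3).

{\bf Remark 3.} Our results concern the groups that permute the
levels. They do not speak against the use of small groups in the
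search for algorithms of small format. The proof of
Theorem~\ref{th:main} uses compactness and gives no explicit value
of~$\delta$.

{\bf Structure of the work.} In Section~\ref{sec:groups} we find
alternating subgroups in large permutation groups. In
Section~\ref{sec:mon} we express $\sigma(t)$ in terms of the
symmetric algebra of~$L$. Section~\ref{sec:lower} shows that
$\sigma(t)>n$ unless $t$ has minimal border rank, and
Section~\ref{sec:speed} shows that $\sigma(t)>n$ implies
$\ark(t)<\sigma(t)$. The proofs are completed in
Section~\ref{sec:proofs}.

\section{Large permutation groups}\label{sec:groups}

\subsection{Some known facts}

We use the following results.
\begin{itemize}
\item[(F1)] A primitive group of degree $l$ not containing $A_l$
has order less than $4^l$ (Praeger and Saxl~\cite{PS}).
\item[(F2)] Suppose a subgroup of a direct product of finitely many
nonabelian finite simple groups projects onto each factor. Then the
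factors can be divided into classes so that the subgroup is the
direct product of full diagonal subgroups, one for each class
(Scott~\cite{Scott}).
\item[(F3)] For every $d$ there is $l_0\geq5$ such that no $A_l$
with $l\geq l_0$ is a composition factor of a finite subgroup of a
direct power of $GL_d(\bbC)$. Indeed, such a factor is a
composition factor of a finite subgroup of $GL_d(\bbC)$. By
Jordan's theorem the latter has an abelian normal subgroup of
bounded index (\cite{CR},~\S36).
\end{itemize}

Permutations are multiplied from right to left. A permutation is
{\em supported} in $X$ if it fixes all points outside~$X$.

\begin{lemma}\label{l:comm}
Let $g$ and $h$ be permutations of some set, supported in $X$ and
$X'$, and let $F=X\cap X'$. Suppose that $gF$ and $hF$ do not
meet~$F$. Then $ghg^{-1}h^{-1}$ is the product of the disjoint
cycles $(\xi,g\xi,h\xi)$, $\xi\in F$.
\end{lemma}
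{\em Proof.} Let $\pi$ interchange $\xi$ and $g\xi$ for all
$\xi\in F$, and fix the other points. Then $\pi$ agrees with $g$ on
$X'$, whence $ghg^{-1}=\pi h\pi$. So the commutator equals
$\pi\cdot h\pi h^{-1}$. The second factor interchanges $h\xi$ and
$hg\xi=g\xi$, and the statement follows.
\eoproof

\subsection{Subgroups of exponential index}

Let $H\leq S_m$. Join two points if they are moved by the same
3-cycle of $H$, and call the connected components of this graph the
{\em cells} of~$H$. The group $H$ permutes its cells. A connected
family of 3-cycles generates the alternating group, so
$\Alt(X)\leq H$ for every cell~$X$.

\begin{lemma}\label{l:index}
For any $C>1$ and $\eps>0$ there is $\theta>0$ such that, for all
large $m$ and all $H\leq S_m$ of index $\leq C^m$, the cells of $H$
of size less than $\theta m$ contain at most $\eps m$ points in
total.
\end{lemma}
{\em Proof.} Let $Z$ be the union of these cells, and suppose that
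$|Z|>\eps m$. Put $u=\lceil\theta m\rceil\leq2\theta m$. List the
points of $Z$ cell by cell, and distribute them into sets
$Y_1,\ldots,Y_u$ according to their positions modulo~$u$. Each
$Y_i$ meets each cell at most once. Therefore the group
$H'=H\cap\prod_i\Sym(Y_i)$ contains no 3-cycle.

Let $B\subseteq Z$ be a set of least size whose pointwise
stabilizer in $H'$ is trivial. We claim that $|B|\leq|Z|/2$.
Otherwise $Z\setminus B$ is smaller than $B$, so some $g\ne1$ in
$H'$ is supported in~$B$. Let $\xi$ be a point moved by~$g$. Some
$h\ne1$ in $H'$ fixes $B\setminus\{\xi\}$ pointwise, and it must
move~$\xi$. By Lemma~\ref{l:comm} the commutator of $g$ and $h$ is
a 3-cycle, a contradiction.

The group $H$ meets $\prod_i\Sym(Y_i\setminus B)$ trivially. Put
$y=|Z\setminus B|\geq\eps m/2$. Then
$$ |S_m:H|\geq\prod_i|Y_i\setminus B|!\geq\frac{y!}{u^y}
\geq\left(\frac{y}{eu}\right)^y
\geq\left(\frac{\eps}{4e\theta}\right)^y. $$
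This exceeds $C^m$ if $\theta$ is small enough in terms of $C$
and~$\eps$.
\eoproof

\subsection{Subgroups of order $k^{ck}$}

Identify a subset of $\{1,\ldots,k\}$ with
$\{1,\ldots,w\}\times\{1,\ldots,m\}$. Let $A_m$ act on it through
the second coordinate, fixing the remaining points. We call this
subgroup of $S_k$ a {\em diagonal $A_m$ of width $w$}, and the
subset its {\em support}. In a wreath product $W\wr S_k$, a
conjugate of such a subgroup by an element of $W^k$ will be called
a {\em twisted} diagonal~$A_m$. The conjugating element can be
taken trivial outside the support.

\begin{lemma}\label{l:diag}
For every $c>0$ there is $J=J(c)$ with the following property. Let
$W\leq GL_d(\bbC)$, let $m\geq5$, and let $k$ be large in terms of
$c$, $d$, and~$m$. Then every finite group $G\leq W\wr S_k$ with
$|\ov G|\geq k^{ck}$ contains a twisted diagonal $A_m$ of width at
most~$J$.
\end{lemma}
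{\em Proof.} Put $j=\lceil4/c\rceil$ and $J=\lceil2j/c\rceil$. Let
$l_0\geq m$ satisfy (F3) for $GL_{dj}(\bbC)$, and put $D=2l_0$.

In each $\ov G$-orbit with more than $j$ points take a maximal
chain of block systems. It contains two consecutive systems, one
with blocks of size $\leq j$ ({\em small} blocks) and the other
with blocks of size $>j$ ({\em large} blocks). By maximality, the
stabilizer of a large block $B$ is primitive on the small blocks
contained in~$B$. Denote their number by~$l_B$. An orbit with at
most $j$ points is regarded both as a large and as a small block.
The kernel $H_0$ of the action of $\ov G$ on large blocks has index
at most $k^{k/j}\leq k^{ck/4}$.

Let $H\leq H_0$ be subnormal in~$\ov G$. Call a large block $B$
{\em full} for $H$ if $l_B\geq D$ and $H$ induces at least the
alternating group on the small blocks of~$B$. The induced group is
subnormal in a primitive group. So, if $B$ is not full, then either
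$l_B<D$, or (F1) applies to this primitive group, or the induced
group is trivial. In each case its order is at most $D^{l_B}$, and
$H$ induces at most $(D\cdot j!)^{|B|}$ permutations on the points
of~$B$.

Start from $H_0$. As long as the current group moves a point of a
block $B$ that is not full, replace it by the kernel of its action
on~$B$. Each block is treated at most once. At the end, pass to the
subgroup $H$ of elements that are even on the small blocks of every
full~$B$. Then $H$ fixes all points outside the full blocks. The
group $H^*$ that it induces on small blocks is a subdirect product
of the groups $A_{l_B}$, $B$ full, and for large $k$
$$ |H^*|\geq k^{3ck/4}\,(2D\cdot j!)^{-k}\,(j!)^{-k}\geq k^{ck/2}. $$

By (F2) the full blocks fall into classes, and $H^*$ has one direct
factor $A_l$ for each class, where $l$ is the common value
of~$l_B$. If every class consisted of more than $2/c$ blocks, then
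the sum of these $l$ would be less than $ck/2$, whence
$|H^*|<k^{ck/2}$. So some class has at most $2/c$ blocks. As $l>6$,
all faithful actions of $A_l$ on $l$ points are equivalent.
Therefore the union of the blocks of this class splits into $l$
{\em fibres}, which $A_l$ permutes naturally. Each fibre consists
of one small block from every $B$ of the class, and has $w\leq J$
points.

Regard $W\wr S_k$ as the group of permutations of
$W\times\{1,\ldots,k\}$ commuting with the right action of~$W$. Let
$Y$ be a set of $l_0$ fibres, with union~$X$. Let $P\leq G$ be the
full preimage of the subgroup $\Alt(Y)\leq H^*$. The group $P$
preserves each small block outside~$X$. So it acts outside
$W\times X$ as a finite subgroup of a direct power of
$GL_{dj}(\bbC)$. Let $P_Y$ be the kernel of this action. By (F3),
$\Alt(Y)$ is not a quotient of $P/P_Y$. Since $\Alt(Y)$ is simple,
$P_Y$ maps onto it.

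As $l\geq2l_0$, there are two such sets $Y$ and $Y'$ with exactly
one common fibre~$F$. Take $g\in P_Y$ with $gF\ne F$, and
$h_1,\ldots,h_{m-2}\in P_{Y'}$ such that the fibres $h_iF$ are
distinct and different from~$F$. By Lemma~\ref{l:comm}, for each
$i$ the group $G$ contains the product of the cycles
$$ (\xi,\,g\xi,\,h_i\xi),\qquad \xi\in W\times F. $$
These $m-2$ elements generate a group $A_m$. It preserves the set
of points $\xi$, $g\xi$, $h_i\xi$ with $\xi\in\{1\}\times F$, and
this set has one point over each index of its support. An element
of $W^k$ takes the set into $\{1\}\times\{1,\ldots,k\}$, and
conjugates our group to a diagonal $A_m$ of width~$w$.
\eoproof

\section{Invariant algorithms and monomials}\label{sec:mon}

{\em In Sections \ref{sec:mon}--\ref{sec:speed} the tensor $t\in L$
is concise, $n=\max_i\dim L_i$, and $d=\dim L$.}

\subsection{Monomials}

Fix bases in $L_1$, $L_2$, and~$L_3$. Their products form a basis
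$e_1,\ldots,e_d$ of $L$ consisting of decomposable tensors. We
identify the symmetric power $S^kL$ with the space of symmetric
tensors in $L^{\ot k}$, so that $y_1\cdots y_k$ is the average of
$y_1\bt\ldots\bt y_k$ over~$S_k$. In particular, $t^k=t^{\bt k}$.
Note that $\dim S^kL\leq(k+1)^d$.

Let $\lambda=(\lambda_1,\ldots,\lambda_s)$ be nonnegative integers
with sum $|\lambda|=k$, and put
$$ M(\lambda)=\frac{k!}{\lambda_1!\cdots\lambda_s!}\,. $$
A {\em monomial of type} $\lambda$ is a product
$x^\lambda=x_1^{\lambda_1}\cdots x_s^{\lambda_s}$, where
$x_1,\ldots,x_s$ are any decomposable tensors of~$L$. We have
\begin{equation}\label{f:words}
M(\lambda)\,x^\lambda=\sum x_{i_1}\bt\ldots\bt x_{i_k}\,,
\end{equation}
the sum being over the $M(\lambda)$ words in which each letter $i$
occurs $\lambda_i$ times.

Let $M_k(t)$ be the least number $M$ such that $t^k$ is a linear
combination of monomials with $M(\lambda)\leq M$. Put
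$\sigma_0(t)=\liminf M_k(t)^{1/k}$.

\begin{lemma}\label{l:upper}
$M_k(t)\leq\brk(t)^k$, and
$\rk_{S_k}(t^{\bt k})\leq(k+1)^dM_k(t)$.
\end{lemma}
{\em Proof.} The $k$-th power of a tensor of rank $\leq r$ lies in
the span of the monomials with $M(\lambda)\leq r^k$. This span is
closed, which gives the first inequality. For the second, write
$t^k$ as a combination of at most $\dim S^kL$ monomials with
$M(\lambda)\leq M_k(t)$, and note that $S_k$ permutes the summands
in~(\ref{f:words}).
\eoproof

\subsection{Removing an alternating group}

The next proposition is a converse to Lemma~\ref{l:upper}. It
allows an additional tensor with its own group, so that it can be
applied repeatedly.

\begin{prop}\label{pr:descent}
Let $0<\alpha<\sigma_0(t)$. There is $m_0=m_0(t,\alpha)$ such that,
for all $m\geq m_0$, all nonzero tensors $t'\in L'$, and all finite
groups $K\leq\Gamma^0(t')$,
$$ \rk_{A_m\times K}(t^{\bt m}\bt t')\geq\alpha^m\,\rk_K(t'). $$
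\end{prop}
{\em Proof.} Choose $\beta<\sigma_0(t)$ and $\eps>0$ with
$\beta d^{-2\eps}>\alpha$. Take $\theta$ from Lemma~\ref{l:index}
for this $\eps$ and $C=2\alpha d+2$. Below $m$ is large in terms of
these data only.

Since $M_m(t)>\beta^m$, there is an $S_m$-invariant linear function
$f$ on $L^{\ot m}$ such that $f(t^m)=1$ and $f$ vanishes on all
monomials with $M(\lambda)\leq\beta^m$. The map
$f\ot\id:L^{\ot m}\ot L'\to L'$ takes $t^{\bt m}\bt t'$ to~$t'$.

Let $x=v_1\ot v_2\ot v_3$ be a nonzero decomposable tensor, where
$v_i\in L_i^{\ot m}\ot L'_i$. Let $\cO$ be its $A_m$-orbit and
$H\leq A_m$ its stabilizer. We construct a multiset $\cD(x)$ of
decomposable tensors with sum $(f\ot\id)(x)$.

If $|\cO|<(\alpha d)^m$, let $X_1,\ldots,X_s$ be the cells of $H$
of size $\geq\theta m$. Otherwise put $s=0$. Let $Z$ be the set of
the remaining points, and let $U_i\subseteq L_i^{\ot m}$ be the
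space of invariants of the group $\prod_j\Sym(X_j)$.

An element of $H$ multiplies each $v_i$ by a scalar. The group
$\Alt(X_j)$ is perfect, so it fixes~$v_i$. Hence $v_i$ is the sum
of a tensor symmetric in the positions $X_j$ and a tensor
skew-symmetric in them. The latter is zero, because $|X_j|>n$. Thus
$v_i\in U_i\ot L'_i$.

The space $U_i$ has a basis consisting of the sums of the orbits of
$\prod_j\Sym(X_j)$ on the standard basis of~$L_i^{\ot m}$. Write
$v_i=\sum_u u\ot v_{i,u}$, where $u$ runs over this basis. Let
$\cD(x)$ consist of the nonzero tensors among
$$ f(u_1\ot u_2\ot u_3)\;v_{1,u_1}\ot v_{2,u_2}\ot v_{3,u_3}\,. $$
This multiset depends only on~$x$. If $x$ is replaced by $gx$ with
$g\in A_m$, then the cells and the bases are moved by $g$, while
$f$ does not change. If $x$ is replaced by $hx$ with $h\in K$, then
$H$ does not change. Therefore
\begin{equation}\label{f:equiv}
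\cD(gx)=\cD(x),\qquad \cD(hx)=h\cD(x).
\end{equation}

Next we show that
\begin{equation}\label{f:size}
\alpha^m\,|\cD(x)|\leq|\cO|.
\end{equation}
If $|\cO|\geq(\alpha d)^m$, this follows from $|\cD(x)|\leq d^m$.
In the other case $s\leq1/\theta$, and $|Z|\leq\eps m$ by
Lemma~\ref{l:index}. Hence
$$ |\cD(x)|\leq\dim(U_1\ot U_2\ot U_3)\leq(m+1)^{3ns}d^{\eps m}. $$
We may assume that $f$ does not vanish on $U_1\ot U_2\ot U_3$,
since otherwise $\cD(x)$ is empty. A symmetric power is spanned by
powers of vectors. So $U_1\ot U_2\ot U_3$ is spanned by products
that have one decomposable tensor of $L$ in all positions of $X_j$,
for each $j$, and one of $e_1,\ldots,e_d$ in each position of~$Z$.
The average of such a product over $S_m$ is a monomial, and $f$ is
nonzero on one of them. For its type $\lambda$ we get
$$ \beta^m<M(\lambda)\leq
d^{|Z|}\,\frac{m!}{|X_1|!\cdots|X_s|!\,|Z|!}\,. $$
On the other hand, $H$ permutes the sets $X_j$, whence
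$|H|\leq s!\,|X_1|!\cdots|X_s|!\,|Z|!$. Consequently
$$ |\cO|=\frac{m!}{2|H|}\geq\frac{\beta^m}{2\,s!\,d^{\eps m}}\,. $$
As $s$ is bounded and $\beta d^{-2\eps}>\alpha$, this gives
(\ref{f:size}) for large~$m$.

Now let $\cA$ be an $(A_m\times K)$-invariant algorithm computing
$t^{\bt m}\bt t'$. For each $A_m$-orbit that occurs in $\cA$ take a
representative $x$, and multiply the tensors of $\cD(x)$ by the
number of members of $\cA$ in this orbit. Together these tensors
sum to~$t'$. They form a $K$-invariant multiset by~(\ref{f:equiv}),
and their number is at most $\alpha^{-m}|\cA|$ by~(\ref{f:size}).
\eoproof

\begin{cor}\label{cor:sigma}
$\sigma(t)=\sigma_0(t)\leq\brk(t)$.
\end{cor}
{\em Proof.} Apply Lemma~\ref{l:upper}, and
Proposition~\ref{pr:descent} with one-dimensional~$L'$.
\eoproof

\subsection{Limits of types}

For a finite or infinite probability vector $p$ put
$\Ent(p)=-\sum p_i\log p_i$, with natural logarithms. The number of
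parts of a type is not bounded, so we need the following lemma.
Types are written here in nonincreasing order and extended by
zeros.

\begin{lemma}\label{l:limit}
Suppose that for infinitely many $k$ we are given a type
$\lambda=\lambda(k)$ with $|\lambda|=k$ and
$M(\lambda)\leq e^{hk+o(k)}$. Then along a subsequence all the
limits $p_i=\lim\lambda_i/k$ exist, $\sum p_i=1$, and
$\Ent(p)\leq h$.
\end{lemma}
{\em Proof.} The subsequence is found by the diagonal process. Fix
$s$, and put $z=\sum_{i>s}\lambda_i$ and
$\tau_s=1-p_1-\ldots-p_s$. We have
$$ M(\lambda)=M(\lambda_1,\ldots,\lambda_s,z)\cdot
\frac{z!}{\prod_{i>s}\lambda_i!}\,, $$
and both factors are at least~1. Stirling's formula for the first
factor gives $\Ent(p_1,\ldots,p_s,\tau_s)\leq h$. Since
$\lambda_i\leq k/s$ for $i>s$, the second factor is at least
$(zs/(ek))^z$. Hence $\tau_s\log(s\tau_s/e)\leq h$ whenever
$\tau_s>0$. It follows that $\tau_s\to0$ as $s\to\infty$, and both
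statements follow.
\eoproof

\section{Lower estimates for $\sigma(t)$}\label{sec:lower}

\begin{prop}\label{pr:poly}
Let $P$ be a homogeneous polynomial of degree $D\geq1$ on $L$ with
$P(t)\ne0$. Suppose that $P(v+ux)$ has degree at most $E$ in $u$,
for all $v\in L$ and all decomposable~$x$. Put $\rho=D/E$. Then

1) $\sigma(t)\geq\rho$;

2) if $\rho$ is an integer and $\brk(t)>\rho$, then
$\sigma(t)>\rho$.
\end{prop}
{\em Proof.} A homogeneous polynomial $F$ of degree $k$ on $L$
defines a linear function $f$ on $S^kL$ by $f(v^k)=F(v)$, and
$$ F(u_1x_1+\ldots+u_sx_s)=
\sum_{|\lambda|=k}M(\lambda)f(x^\lambda)\,u^\lambda. $$
If $F(t)\ne0$, then $f$ is nonzero on some monomial $x^\lambda$
with $M(\lambda)\leq M_k(t)$. So $u^\lambda$ occurs in
$F(\sum u_ix_i)$. Suppose such an $F$ is chosen for each $k$, and
let $k$ run over a sequence with $M_k(t)^{1/k}\to\sigma(t)$. By
Lemma~\ref{l:limit} the types $\lambda$ have a limit $p$ with
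$\Ent(p)\leq\log\sigma(t)$.

Fix a linear function $\ell$ on $L$ with $\ell(t)\ne0$.

1) Take $F=P^a\ell^{a_0}$, where $k=aD+a_0$ and $0\leq a_0<D$. Then
$\lambda_i\leq aE+D$. So all $p_i\leq1/\rho$, and
$\Ent(p)\geq\log\rho$.

2) There is a homogeneous polynomial $Q$, of some degree $g$, that
vanishes on all tensors of rank $\leq\rho$ but not at~$t$. Every
term of $Q(\sum u_ix_i)$ involves more than $\rho$ of the
variables~$u_i$. For a small $\eps>0$ take
$$ F=Q^{\lfloor\eps k\rfloor}P^a\ell^{a_0}, $$
where $a$ and $a_0<D$ are chosen so that $\deg F=k$. Each factor
$Q$ contributes at least 1 to $\sum_{i>\rho}\lambda_i$. Therefore
$$ p_i\leq1/\rho+g\eps\quad\text{for all $i$},\qquad
\tau:=\sum_{i>\rho}p_i\geq\eps. $$
Moreover, $p_i\leq\min(\tau,1/(\rho+1))$ for $i>\rho$. Hence
$$ \Ent(p)-\log\rho=\sum_ip_i\log\frac1{\rho p_i}\geq
-\rho g\eps+\tau\log\max\left(\frac1{\rho\tau},\,
1+\frac1\rho\right). $$
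If $\tau\leq\sqrt\eps$, the last term is at least
$\eps\log(1/(\rho\sqrt\eps))$. Otherwise it is at least
$\sqrt\eps\log(1+1/\rho)$. For small $\eps$ both numbers exceed
$\rho g\eps$, whence $\Ent(p)>\log\rho$.
\eoproof

\begin{cor}\label{cor:matrix}
Let $\Psi$ be a linear map from $L$ to a space of matrices. Suppose
that $\Psi(t)$ has rank $D\geq1$, and $\Psi(x)$ has rank $\leq E$
for all decomposable~$x$. Then both conclusions of
Proposition~\ref{pr:poly} hold with $\rho=D/E$. In particular, if
$\brk(t)>n$, then $\sigma(t)>n$.
\end{cor}
{\em Proof.} Take for $P$ a minor of $\Psi$ of order $D$ that does
not vanish at~$t$. For the last statement suppose that
$n=\dim L_1$, and regard tensors as maps $L_1^*\to L_2\ot L_3$.
Then $D=n$ and $E=1$.
\eoproof

{\em Proof of Theorem~\ref{th:explicit}.} 1) For $t=\lu b,b,b\pu$
Landsberg and Ottaviani \cite{LO} constructed a map $\Psi$ with
$D=b^2\binom{2b-1}{b-1}$ and $E=\binom{2b-2}{b-1}$. Here
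$\rho=2b^2-b$. The inequality $\brk(t)\geq2b^2-b+1$ is proved in
\cite{Lan} for $b=2$ and in \cite{LM} for $b\geq3$. So
Corollary~\ref{cor:matrix} gives $\sigma(t)>\rho$.

2) The statement is trivial for $n\leq4$, so let $n\geq5$. Put
$d=n^3$, $D=d-1$, and $a=17n\leq D$. The powers $x^a$ of
decomposable tensors lie in $(S^a\bbC^n)^{\ot3}$. The dimension of
this space is at most
$$ \binom{18n}{n}^3\leq(18e)^{3n}<2^{17n}=2^a. $$
Further,
$$ \frac{\dim S^{D-a}L}{\dim S^DL}=
\prod_{i=0}^{a-1}\frac{D-i}{D-i+d-1}\leq2^{-a}. $$
So the subspaces $x^a\cdot S^{D-a}L$ do not span $S^DL$, and some
linear function $f\ne0$ vanishes on all of them. The nonzero
polynomial $P(v)=f(v^D)$ satisfies the degree condition of
Proposition~\ref{pr:poly} with $E=a-1$. For every concise $t$ with
$P(t)\ne0$ we obtain
$\sigma(t)\geq(n^3-1)/(17n-1)\geq n^2/17$.
\eoproof

\section{Acceleration of invariant algorithms}\label{sec:speed}

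In this section we show that (\ref{f:words}) is not the best way to
compute a monomial whose type has entropy greater than $\log n$.

\subsection{The asymptotic spectrum}

A {\em restriction} of a tensor is its image under
$g_1\ot g_2\ot g_3$, where the $g_i$ are arbitrary linear maps. A
{\em degeneration} is a limit of restrictions. We use Strassen's
duality theorem \cite{Str88} in the following form.
{\em For the given tensor $t$ there is a nonnegative real function
$\fe$ on all tensors with three factors such that $\fe(t)=\ark(t)$,
and $\fe$ is additive on direct sums, is multiplicative on
Kronecker products, does not increase under degeneration, and
equals $1$ on nonzero decomposable tensors.}

Fix such a function. It does not change when a tensor is multiplied
by a nonzero scalar. Also $\fe(v+v')\leq\fe(v)+\fe(v')$, because
$v+v'$ is a restriction of $v\oplus v'$. In particular,
$\fe(v)\leq\rk(v)$.

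\begin{lemma}\label{l:cw}
Let $v$ be a tensor of rank $\leq r$ whose three factors have
dimensions $\leq N$. If $r\geq3N$, then $\fe(v)\leq r-1/4$.
\end{lemma}
{\em Proof.} Let $I_i(q)$ be the tensor whose $i$-th factor is
one-dimensional and which is the identity $q\times q$ matrix in the
other two factors. The product
$I_1(2)\bt I_2(2)\bt I_3(2)=\lu2,2,2\pu$ restricts to a direct sum
of two decomposable tensors. So $\fe(I_i(2))\geq2^{1/3}>5/4$ for
some $i$, say for $i=1$.

Write $v$ as a trilinear form $\sum_{l=1}^ra_l(x)b_l(y)c_l(z)$. The
bilinear form $\sum_{l\leq r}b_l(y)c_l(z)$ has rank $\leq N$. So we
can add $N$ pairs of linear forms $b_l$, $c_l$ in such a way that
the vectors $b(y),c(z)\in\bbC^{r+N}$ satisfy $b(y)\cdot c(z)=0$.
The standard pairing between $({\rm Im}\,c)^\perp$ and
$({\rm Im}\,b)^\perp$ has rank at least $r-N\geq2N$. Hence there
are linear maps $b',c':\bbC^{2N}\to\bbC^{r+N}$ with
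$$ b'(y')\cdot c(z)=b(y)\cdot c'(z')=0,\qquad
b'(y')\cdot c'(z')=y'\cdot z'. $$
Put $B_l=b_l(y)+\eps b'_l(y')$ and $C_l=c_l(z)+\eps c'_l(z')$, and
let $x'$ be a new scalar variable. Then
$$ \sum_{l\leq r}(a_l(x)+\eps^{-2}x')B_lC_l
+\eps^{-2}x'\sum_{l>r}B_lC_l=v(x,y,z)+x'(y'\cdot z')+O(\eps). $$
Thus $v\oplus I_1(2N)$ is a degeneration of the direct sum of
$I_1(N)$ and $r$ decomposable tensors. Since
$I_1(2N)=I_1(2)\bt I_1(N)$, we obtain
$$ \fe(v)\leq r-\bigl(\fe(I_1(2))-1\bigr)\,\fe(I_1(N))\leq r-1/4. $$
\eoproof

\subsection{The estimate for monomials}

The gain in Lemma~\ref{l:cw} is small. However, in a monomial it
can be made once in every group of $j$ levels, for a fixed~$j$.

\begin{lemma}\label{l:gain}
Let $y_1,\ldots,y_q\in L$ be decomposable, let $u=(u_1,\ldots,u_q)$
be a probability vector, and let $|\nu|=k$. Then
$u^\nu\fe(y^\nu)\leq1$. If $\mu=(\mu_1,\ldots,\mu_q)$ is a type
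with $|\mu|=j$ and $M(\mu)\geq3n^j$, then
$$ u^\nu\fe(y^\nu)\leq(1-u^\mu/4)^{\lfloor k/j\rfloor}. $$
\end{lemma}
{\em Proof.} Put $\Phi_k=\sum_{|\nu|=k}u^\nu\fe(y^\nu)$. By
(\ref{f:words}) we have $\fe(y^\nu)\leq M(\nu)$, whence
$\Phi_k\leq(\sum u_i)^k=1$. Lemma~\ref{l:cw} gives
$\fe(y^\mu)\leq M(\mu)-1/4$, whence $\Phi_j\leq1-u^\mu/4$.

Cut each word of length $k+l$ into its first $k$ and last $l$
letters. Then (\ref{f:words}) shows that, for $|\nu|=k+l$, the
tensor $y^\nu$ is a linear combination of the tensors
$y^{\nu'}\bt y^{\nu''}$ with $\nu'+\nu''=\nu$ and $|\nu'|=k$.
Therefore $\Phi_{k+l}\leq\Phi_k\Phi_l$, and so
$\Phi_k\leq\Phi_j^{\lfloor k/j\rfloor}$.
\eoproof

\begin{prop}\label{pr:speed}
If $\sigma(t)>n$, then $\ark(t)<\sigma(t)$.
\end{prop}
{\em Proof.} The tensor $t^k$ is a combination of at most $(k+1)^d$
monomials with $M(\lambda)\leq M_k(t)$. So one of them satisfies
$$ \fe(t)^k\leq(k+1)^d\fe(x^\lambda). $$
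Both $\lambda$ and the $x_i$ depend on~$k$. Let $k$ run over a
sequence along which $M_k(t)^{1/k}\to\sigma(t)$ and the types have
a limit $p$, as in Lemma~\ref{l:limit}. Then
$\Ent(p)\leq\log\sigma(t)$.

We define a number $\gamma$ as follows. If $\Ent(p)\leq\log n$, put
$\gamma=0$. Otherwise there is $s_0$ such that $p_1,\ldots,p_{s_0}$
are positive and the probability vector proportional to them has
entropy greater than $\log n$. Approximate this vector by $\mu/j$
with large $j=|\mu|$. Then $M(\mu)\geq3n^j$ by Stirling's formula.
Fix this $\mu$ and put
$$ \gamma=-\frac1j\log(1-p^\mu/4)>0. $$

Now fix a large $s$ (with $s\geq s_0$ in the second case), and put
$z=\sum_{i>s}\lambda_i$. Expand $\prod_{i>s}x_i^{\lambda_i}$ as a
polynomial in $e_1,\ldots,e_d$. This represents $x^\lambda$ as a
combination of at most $(k+1)^d$ monomials
$$ x_1^{\lambda_1}\cdots x_s^{\lambda_s}\,
e_1^{\kappa_1}\cdots e_d^{\kappa_d},\qquad |\kappa|=z. $$
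Apply Lemma~\ref{l:gain} to each of them, with $\mu$ extended by
zeros and
$$ u=\left(\frac{\lambda_1}k,\ldots,\frac{\lambda_s}k,
\frac z{dk},\ldots,\frac z{dk}\right). $$
Take logarithms, divide by $k$, and let $k\to\infty$. With
$\tau_s=\sum_{i>s}p_i$ we get
$$ \log\fe(t)\leq\Ent(p_1,\ldots,p_s,\tau_s)+\tau_s\log d-\gamma. $$
The number $\gamma$ does not depend on~$s$. Letting $s\to\infty$,
we obtain $\log\fe(t)\leq\Ent(p)-\gamma$.

If $\gamma=0$, the right-hand side is at most
$\log n<\log\sigma(t)$. If $\gamma>0$, it is less than
$\Ent(p)\leq\log\sigma(t)$. In both cases
$\ark(t)=\fe(t)<\sigma(t)$.
\eoproof

\section{Proofs of the main theorems}\label{sec:proofs}

{\em Proof of Theorem~\ref{th:general}.} The tensor $t^{\bt k}$ is
concise, so its rank is at least~$n^k$. This gives $n\leq\ark(t)$.
The inequality $\ark(t)\leq\sigma(t)$ is obvious, and
$\sigma(t)\leq\brk(t)$ by Corollary~\ref{cor:sigma}. If
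$\brk(t)=n$, all these numbers coincide. If $\brk(t)>n$, then
$\sigma(t)>n$ by Corollary~\ref{cor:matrix}, and so
$\ark(t)<\sigma(t)$ by Proposition~\ref{pr:speed}.
\eoproof

We prove the first part of Theorem~\ref{th:main} in a more general
form.

\begin{theorem}\label{th:full}
For a concise tensor $t$ the following conditions are equivalent:

(a) no Kronecker power $t^{\bt j}$, $j\geq1$, has minimal border
rank;

(b) for every $c>0$ there exist $\delta>0$ and $k_0$ such that
$$ \rk_G(t^{\bt k}\bt t')\geq2^{\delta k}\,\rk(t^{\bt k}\bt t') $$
for all $k\geq k_0$, all nonzero tensors $t'$, and all finite
$G\leq\Gamma_k(t)$ with $|\ov G|\geq(k!)^c$.
\end{theorem}
{\em Proof.} Assume (a), and take $J=J(c/2)$ from
Lemma~\ref{l:diag}. By Theorem~\ref{th:general} there are numbers
$\alpha_w$ with
$$ \ark(t^{\bt w})<\alpha_w<\sigma(t^{\bt w}),\qquad w=1,\ldots,J. $$
Fix $m\geq5$ so large that Proposition~\ref{pr:descent} applies to
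each pair $(t^{\bt w},\alpha_w)$, and
$\alpha_w^m\geq2\,\rk(t^{\bt wm})$ for each~$w$. Put
$\delta=c/(4Jm)$.

Let $k$ be large, so that $|\ov G|\geq k^{3ck/4}$. Suppose that we
have found $r\leq\delta k$ twisted diagonal subgroups $A_m$ in $G$,
of widths $\leq J$ and with disjoint supports. These supports
contain at most $ck/4$ points. So their pointwise stabilizer in
$\ov G$ has order at least $k^{ck/2}$. Lemma~\ref{l:diag}, applied
to its preimage in $G$, gives one more such subgroup. Thus $G$
contains $r>\delta k$ of them, of some widths $w_1,\ldots,w_r$.

Since the supports are disjoint, one element of $\Gamma^0(t)^k$
conjugates all these subgroups into~$S_k$. Such a conjugation does
not change~$\rk_G$. So we may assume that
$$ t^{\bt k}\bt t'=(t^{\bt w_1})^{\bt m}\bt\ldots\bt
(t^{\bt w_r})^{\bt m}\bt t'' $$
and that $G$ contains $(A_m)^r$, whose $i$-th factor permutes the
$m$ copies of~$t^{\bt w_i}$. Applying Proposition~\ref{pr:descent}
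$r$ times, and then submultiplicativity of rank, we obtain
\begin{eqnarray*}
\rk_G(t^{\bt k}\bt t') &\geq&
\alpha_{w_1}^m\cdots\alpha_{w_r}^m\,\rk(t'') \\
&\geq& 2^r\,\rk(t^{\bt w_1m})\cdots\rk(t^{\bt w_rm})\,\rk(t'')
\ \geq\ 2^r\,\rk(t^{\bt k}\bt t').
\end{eqnarray*}
This proves (b).

Conversely, let $\brk(t^{\bt j})=n^j$. Put $q=\lfloor k/j\rfloor$,
and let $G=S_q$ permute $q$ groups of $j$ levels. Then
$|G|\geq(k!)^{1/(2j)}$ for large~$k$. By Lemma~\ref{l:upper},
applied to $t^{\bt j}$, we have
$\rk_G(t^{\bt k})\leq k^{O(1)}n^k$. As $\rk(t^{\bt k})\geq n^k$,
condition (b) fails.
\eoproof

{\em Proof of Theorem~\ref{th:main}.} 1) For $N\geq2$ we have
$\brk\lu N,N,N\pu\geq2N^2-N>N^2$ by~\cite{LO}. So $t=\lu b,b,b\pu$
satisfies condition (a) of Theorem~\ref{th:full}. It remains to
take $t'=\lu q,q,q\pu$, and to recall that
$\rk\lu N,N,N\pu\geq N^\omega$.

2) Choose integers $j=j(k)\to\infty$ with
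$j\leq\min(\sqrt k,\,1/(3c_k))$, and put $q=\lfloor k/j\rfloor$.
Take the $q$-th Kronecker power of an optimal algorithm for
$t^{\bt j}$, and multiply it by the usual algorithm for the
remaining $k-qj$ levels. The result has length at most
$$ \rk(t^{\bt j})^q\,b^{3j}=b^{(\omega+o(1))k}. $$
It is invariant under the group $G_k=S_q$ permuting the $q$ groups
of levels. Finally, for large $k$
$$ \log q!\geq q(\log q-1)\geq\frac{k}{3j}\log k\geq c_k\log k!\,. $$
\eoproof

\end{document}
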